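# Rao-Blackwellization by Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the Casella-Robert formula for the conditional expectation of a Metropolis average given all the candidates. The candidates may be drawn from any conditional density with respect to a fixed σ-finite measure. Their joint density with the acceptance decisions is a product of matrix entries, and the recursions in the formula multiply these matrices from the two ends. No integration over the uniform random variables is needed. We restore a factor $1/(n+1)$ missing from the 1994 statement, and we also derive the Accept-Reject, independent Metropolis and Importance Sampling weights.

**Keywords:** Accept-Reject, Metropolis, conditional expectation, forward-backward recursions, Importance Sampling.

## 1. Introduction.

Replacing an estimator by a conditional expectation preserves its mean and cannot increase its risk under a convex loss. Gelfand and Smith (1990) brought this principle to the Gibbs sampler. Casella and Robert (1994, 1996) applied it to algorithms that reject some of their candidates, by conditioning on the whole sequence of candidates. Their main result, Proposition 4.1 of the 1994 report, gives the resulting weights for the general Metropolis algorithm through recursions of quadratic cost. This case is the delicate one, because later candidates carry information about earlier acceptances.

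Subsequent work has mostly changed the conditioning. Perron (1999) and Atchadé and Perron (2005) use the order statistics of the candidates, and Douc and Robert (2011) work with the holding times of the accepted values. Delmas and Jourdain (2009) show that conditioning one step at a time can increase the asymptotic variance. Jacob, Robert and Smith (2011) reuse the original weights in the independent case. For the general case, the survey of Robert and Roberts (2021) refers back to Casella and Robert, whose derivation is the only one we know. Our numbering and comparisons refer to the 1994 report; we have not examined the journal version or the account in Robert and Casella (2004).

That derivation expresses the event that a given candidate is the current state through a recursively defined family of sets of uniform variables. It then integrates over these sets, under a conditional distribution in which the uniform variables are dependent, and finds the normalizing constant by a further calculation. We replace these steps by one joint density, that of the candidates and the *indices* of the successive states. Summing out an index is a matrix multiplication, and the weights and their normalizing constant are read from the same product.

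The device is borrowed. It is the forward-backward factorization for hidden Markov models of Baum *et al.* (1970), in the matrix form found in Zucchini, MacDonald and Langrock (2016). Related quadratic recursions occur in changepoint problems (Fearnhead, 2006). Our contribution is to identify the Casella-Robert recursions with such a factorization, which makes their proof a few lines long. No result from that literature is assumed.

We take the schemes in their original order. Sections 2 and 3 briefly treat the Accept-Reject and independent Metropolis algorithms. Section 4 contains the main proof, which uses only the definitions (3.1) and (3.2) from what precedes. Section 5 deduces the Importance Sampling weights, and Section 6 concludes. Throughout, densities are finite, jointly measurable, and taken with respect to a σ-finite measure $\mu$ on an arbitrary measurable space. The target density is $f$, and we estimate $\mathbb{E}^f[h(X)]$ for a function $h$ with $\int |h|f\,d\mu<\infty$.

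## 2. The Accept-Reject Weights.

Suppose that $f\le Mg$. Let $Y_1,Y_2,\ldots$ be i.i.d. from $g$, and let $U_1,U_2,\ldots$ be an independent i.i.d. uniform sequence. Put $w_i=f(Y_i)/\{Mg(Y_i)\}$ and $A_i=\mathbb{I}_{U_i\le w_i}$. If the $m$th acceptance occurs at time $N$, the usual estimator is

$$\hat\tau_1=\frac1m\sum_{i=1}^N A_i\,h(Y_i).$$

For a given $n$, let $S_k$ be the coefficient of $x^k$ in $\prod_{j=1}^{n-1}(1-w_j+w_jx)$. Let $S_k^{(i)}$ be the same coefficient when the $i$th factor is omitted, with $S_{-1}^{(i)}=0$.

**Proposition 2.1** (Casella and Robert) *Almost surely on $\{N=n\}$,*

$$\mathbb{E}[\hat\tau_1\mid N,Y_1,\ldots,Y_N]=\frac1m\left\{h(Y_n)+\sum_{i=1}^{n-1}\frac{w_iS^{(i)}_{m-2}}{S_{m-1}}\,h(Y_i)\right\}.$$

**Proof.** Given $Y_1,\ldots,Y_n$, the variables $A_1,\ldots,A_n$ are independent Bernoulli variables with means $w_1,\ldots,w_n$. The event $\{N=n\}$ says that $A_n=1$ and $A_1+\cdots+A_{n-1}=m-1$. Its conditional probability is thus $w_nS_{m-1}$, which is almost surely positive on that event. For $i<n$, the conditional probability of $\{N=n,\ A_i=1\}$ is $w_nw_iS^{(i)}_{m-2}$. The conditional mean of $A_i$ is the ratio of the two. ∎

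All the weights can be computed in $O(nm)$ operations, by storing the partial products from both ends up to degree $m-1$.

## 3. The Metropolis Weights in the Independent Case.

The Metropolis algorithm starts from $Z_0=Y_0\sim f$. At each time $t=1,\ldots,n$ it draws a candidate $Y_t$, and then a uniform variable $U_t$ independent of everything drawn so far. Write $\rho_{it}$ for the probability of accepting $Y_t$ from the state $Y_i$. We record each state by its index, setting $Z_t=Y_{J_t}$ with

$$J_0=0,\qquad J_t=\begin{cases}t&\text{if }U_t\le\rho_{J_{t-1}t},\\ J_{t-1}&\text{otherwise.}\end{cases}\tag{3.1}$$

The indices remain unambiguous when two candidates coincide. The usual estimator is

$$\hat\tau_2=\frac1{n+1}\sum_{t=0}^n h(Z_t)=\frac1{n+1}\sum_{i=0}^n h(Y_i)\sum_{t=i}^n\mathbb{I}_{J_t=i},\tag{3.2}$$

so its Rao-Blackwellization only requires $P(J_t=i\mid Y)$, where $Y=(Y_0,\ldots,Y_n)$.

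In the independent case, each $Y_t$ with $t\ge1$ is drawn from a fixed density $g$, independently of the past, and

$$\rho_{it}=\frac{f(Y_t)g(Y_i)}{f(Y_i)g(Y_t)}\wedge1.$$

Here and in Section 4, we set $\rho_{it}=1$ when the denominator vanishes. Define

$$\xi_{it}=\prod_{s=i+1}^t(1-\rho_{is}),\qquad \delta_0=1,\qquad \delta_t=\sum_{i<t}\delta_i\,\xi_{i(t-1)}\,\rho_{it}.$$

**Proposition 3.1** (Casella and Robert) *For independent candidates,*

$$\mathbb{E}[\hat\tau_2\mid Y]=\frac1{n+1}\sum_{i=0}^n h(Y_i)\,\delta_i\sum_{t=i}^n\xi_{it}.$$

**Proof.** The uniform sequence is independent of $Y$. Given $Y$, the index therefore moves at time $t$ from $i$ to $t$ with probability $\rho_{it}$, and otherwise stays at $i$. Hence $P(J_t=i\mid Y)=\delta_i\xi_{it}$ by induction on $t$. The induction step is the definition of $\xi_{it}$ when $i<t$, and that of $\delta_t$ when $i=t$. Now use (3.2). ∎

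This is essentially the original argument. The independence on which it rests is lost when the candidates depend on the current state.

## 4. The Metropolis Weights in the General Case.

Now let $Y_t$ have density $g(\cdot\mid Z_{t-1})$ given the past, and keep (3.1) and (3.2) with

$$\rho_{it}=\frac{f(Y_t)\,g(Y_i\mid Y_t)}{f(Y_i)\,g(Y_t\mid Y_i)}\wedge1.$$

Since no candidate follows $Y_n$, **we read $g(Y_{n+1}\mid\cdot)$ as $1$.** For $0\le i<t\le n$, put

$$\overline\rho_{it}=\rho_{it}\,g(Y_{t+1}\mid Y_t),\qquad \underline\rho_{it}=(1-\rho_{it})\,g(Y_{t+1}\mid Y_i).$$

Starting from $\delta_0=1$ and $\xi_{ii}=\omega^i_{n+1}=1$ for $0\le i\le n$, define

$$\xi_{it}=\xi_{i(t-1)}\,\underline\rho_{it},\qquad \delta_t=\sum_{i<t}\delta_i\,\xi_{i(t-1)}\,\overline\rho_{it},\qquad \omega^i_t=\overline\rho_{it}\,\omega^t_{t+1}+\underline\rho_{it}\,\omega^i_{t+1}.\tag{4.1}$$

In particular, $\omega^i_n=\rho_{in}+(1-\rho_{in})=1$. Finally, let

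$$\varphi_i=\delta_i\sum_{t=i}^n\xi_{it}\,\omega^i_{t+1},\qquad D=\sum_{i=0}^{n-1}\delta_i\,\xi_{i(n-1)}.$$

**Proposition 4.1** (Casella and Robert) *For every $n\ge1$ and every conditional density $g$, almost surely $D>0$ and*

$$P(J_t=i\mid Y)=\frac{\delta_i\,\xi_{it}\,\omega^i_{t+1}}{D}\qquad(0\le i\le t\le n).\tag{4.2}$$

*Consequently,*

$$\mathbb{E}[\hat\tau_2\mid Y]=\frac{1}{(n+1)D}\sum_{i=0}^n\varphi_i\,h(Y_i).\tag{4.3}$$

**Proof.** For $1\le t\le n$, consider the matrix with rows $0,\ldots,t-1$ and columns $0,\ldots,t$,

$$K_t=\begin{pmatrix}\underline\rho_{0t}&&&\overline\rho_{0t}\\ &\ddots&&\vdots\\ &&\underline\rho_{(t-1)t}&\overline\rho_{(t-1)t}\end{pmatrix},$$

whose blank entries are zero. The recursions (4.1) give the row and column identities

$$(\delta_i\xi_{it})_{i\le t}=(\delta_i\xi_{i(t-1)})_{i<t}\,K_t,\qquad (\omega^i_t)_{i<t}=K_t\,(\omega^i_{t+1})_{i\le t}.\tag{4.4}$$

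Group the variables, in the order in which they are generated, as

$$(Y_0,Y_1),\ (J_1,Y_2),\ \ldots,\ (J_{n-1},Y_n),\ J_n.$$

The first group has density $c=f(Y_0)g(Y_1\mid Y_0)$. Given the earlier groups, the one beginning with $J_t$ has density $K_t(J_{t-1},J_t)$, with counting measure for the index. Indeed, from the state $Y_i$, the algorithm either accepts $Y_t$ and draws the next candidate, if any, from $g(\cdot\mid Y_t)$, or rejects $Y_t$ and draws it from $g(\cdot\mid Y_i)$. The joint density is therefore

$$c\,K_1(J_0,J_1)\,K_2(J_1,J_2)\cdots K_n(J_{n-1},J_n).$$

Sum over all the indices other than $J_t=i$. By (4.4), the density of $(Y,J_t)$ is

$$c\,(K_1\cdots K_t)_i\,(K_{t+1}\cdots K_n\mathbf 1)_i=c\,\delta_i\,\xi_{it}\,\omega^i_{t+1},\tag{4.5}$$

where $\mathbf 1$ is a column of ones and empty products are identity matrices. Taking $t=n-1$ and summing over $i$ shows that $Y$ has density $cD$, which is thus almost surely positive. Dividing (4.5) by $cD$ gives (4.2), and (3.2) then gives (4.3). ∎

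These are exactly the weights of Casella and Robert. Our convention at time $n$ gives $\overline\rho_{in}=\rho_{in}$ and $\xi_{in}=\xi_{i(n-1)}(1-\rho_{in})$. Separating the last term of $\varphi_i$ therefore recovers their two cases,

$$\varphi_i=\delta_i\left\{\sum_{t=i}^{n-1}\xi_{it}\,\omega^i_{t+1}+\xi_{i(n-1)}(1-\rho_{in})\right\}\quad(i<n),\qquad \varphi_n=\delta_n=\sum_{i<n}\delta_i\,\xi_{i(n-1)}\,\rho_{in}.$$

The 1994 report prints (4.3) without the factor $1/(n+1)$. This is a misprint, as the choice $h\equiv1$ shows.

The Metropolis transition preserves $f$, so both $\hat\tau_2$ and (4.3) are unbiased. By Jensen's inequality, the risk of (4.3) is at most that of $\hat\tau_2$ under every convex loss. Each $K_t$ has at most $2t$ nonzero entries, so (4.4) yields all the weights in $O(n^2)$ operations and density evaluations.

**Example 4.1** Take $n=4$, the case that Casella and Robert write out. By (4.2), $P(J_3=2\mid Y)=\delta_2\xi_{23}/D$, which equals

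$$\frac1D\big\{\rho_{01}\,g(Y_2\mid Y_1)\,\rho_{12}+(1-\rho_{01})\,g(Y_2\mid Y_0)\,\rho_{02}\big\}\,g(Y_3\mid Y_2)\,(1-\rho_{23})\,g(Y_4\mid Y_2).$$

The braces contain the two ways of accepting $Y_2$. The remaining factors account for proposing $Y_3$ from $Y_2$, rejecting it, and proposing $Y_4$. (The corresponding display in the report has $g(Y_3\mid Y_1)$ where $g(Y_3\mid Y_2)$ is required.)

## 5. Importance Sampling Weights for Metropolis Candidates.

The candidates of Section 4 also provide the Importance Sampling estimator

$$\hat\tau_3=\frac1{n+1}\left\{h(Y_0)+\sum_{t=1}^n\frac{f(Y_t)}{g(Y_t\mid Z_{t-1})}\,h(Y_t)\right\}.$$

Given $Y$, its $t$th term depends only on $J_{t-1}$. Hence (4.2) gives

$$\mathbb{E}[\hat\tau_3\mid Y]=\frac1{n+1}\left\{h(Y_0)+\frac1D\sum_{t=1}^n f(Y_t)h(Y_t)\sum_{i<t}\frac{\delta_i\,\xi_{i(t-1)}\,\omega^i_t}{g(Y_t\mid Y_i)}\right\}.$$

Indices with $g(Y_t\mid Y_i)=0$ are omitted from the inner sum. They have conditional probability zero, since $g(Y_t\mid Z_{t-1})>0$ almost surely. For the remaining indices with $i\le t-2$, the quotient $\xi_{i(t-1)}/g(Y_t\mid Y_i)$ reduces to $\xi_{i(t-2)}(1-\rho_{i(t-1)})$, the form used in Section 5 of the report.

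## 6. Conclusion.

The general Metropolis weights come from cutting the product $K_1\cdots K_n\mathbf 1$ at time $t$. The left part has entries $\delta_i\xi_{it}$ and the right part has entries $\omega^i_{t+1}$. The right part is the likelihood of the candidates after $Y_{t+1}$ when $J_t=i$. With independent candidates it does not depend on $i$ and cancels, which explains the absence of $\omega$ from Section 3.

The proof of Proposition 4.1 never uses the particular form of $\rho_{it}$, and the initial density enters only through the factor $c$, which cancels. Formulas (4.2) and (4.3) therefore hold for any initial density and any acceptance probability that is a measurable function of the current state and the candidate. Stationarity is used only to make the estimator unbiased.

## References

Atchadé, Y. and Perron, F. (2005) Improving on the independent Metropolis-Hastings algorithm. *Statistica Sinica* **15**, 3-18.

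Baum, L.E., Petrie, T., Soules, G. and Weiss, N. (1970) A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.* **41**, 164-171.

Casella, G. and Robert, C.P. (1994) Rao-Blackwellization of sampling schemes. Tech. report BU-1252-M, Biometrics Unit, Cornell University.

Casella, G. and Robert, C.P. (1996) Rao-Blackwellisation of sampling schemes. *Biometrika* **83**, 81-94.

Delmas, J.-F. and Jourdain, B. (2009) Does waste recycling really improve the multi-proposal Metropolis-Hastings algorithm? An analysis based on control variates. *J. Appl. Probab.* **46**, 938-959.

Douc, R. and Robert, C.P. (2011) A vanilla Rao-Blackwellization of Metropolis-Hastings algorithms. *Ann. Statist.* **39**, 261-277.

Fearnhead, P. (2006) Exact and efficient Bayesian inference for multiple changepoint problems. *Statist. Comput.* **16**, 203-213.

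Gelfand, A.E. and Smith, A.F.M. (1990) Sampling-based approaches to calculating marginal densities. *J. Amer. Statist. Assoc.* **85**, 398-409.

Jacob, P., Robert, C.P. and Smith, M.H. (2011) Using parallel computation to improve independent Metropolis-Hastings based estimation. *J. Comput. Graph. Statist.* **20**, 616-635.

Perron, F. (1999) Beyond accept-reject sampling. *Biometrika* **86**, 803-813.

Robert, C.P. and Casella, G. (2004) *Monte Carlo Statistical Methods*, 2nd ed. Springer-Verlag, New York.

Robert, C.P. and Roberts, G.O. (2021) Rao-Blackwellization in the MCMC era. arXiv:2101.01011.

Zucchini, W., MacDonald, I.L. and Langrock, R. (2016) *Hidden Markov Models for Time Series: An Introduction Using R*, 2nd ed. CRC Press, Boca Raton.
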